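# The exact cost of latent group heterogeneity in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression in which the intercept and the error variance change across latent groups that are too short to be estimated consistently. For a wide range of uncertainty classes, we show that the minimax variance of the slope is asymptotically the reciprocal of the least Fisher information of the whole error vector. A calibrated score estimator attains the bound. Two consequences follow. First, if all groups have at least $m$ observations and the intercept jumps are detectable, unknown change points inflate the variance by the factor $1+(3+o(1))/m$. A latent group thus costs three observations, where a known group costs one. Second, without group structure, the largest error variance is no longer least favourable once the intercept range is wide enough.

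## 1 Introduction

Regression data collected over time often have a baseline and a noise level that shift at unrecorded dates. Li and Yang (2026) model this by an intercept in $[\underline\mu,\overline\mu]$ and an error standard deviation in $[\underline\sigma,\overline\sigma]$, both constant on unknown consecutive groups. Their EMMB method fits one intercept to each window of $n_0$ observations. Provided that every change point falls on a window boundary, it inflates the asymptotic variance of the slope by $n_0/(n_0-1)$. We ask what the smallest possible inflation is, in particular when the change points can lie anywhere.

Existing sharp results cover two other situations. For i.i.d. errors, Huber (1964) identifies the minimax variance through the least Fisher information. Bickel and Collins (1983) minimize this information over mixtures, and Bickel and Klaassen (1986) treat incidental parameters through their empirical distribution. This theory does not account for constraints that link neighbouring observations. For a smooth nuisance function that can be estimated consistently, Golubev and Härdle (2000) and Dalalyan et al. (2006) express a second-order term of the risk through a nonparametric estimation risk. Recent results on black-box nuisance estimates (Gu et al., 2026; Hu and Simchi-Levi, 2026) and on unknown variances (Compton and Schramm, 2026) concern rates, as do the risk bounds of Gao et al. (2020) for piecewise constant signals. In our problem even least squares has the optimal rate, and the whole question is the leading constant.

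We determine this constant for every uncertainty class with a mild closure property (Theorem 2). The class need not be convex, stationary or of product form. With a common variance $\sigma^2$, the inflation factor is $n/(n-R)$, where $\sigma^2R$ is the minimax risk of estimating the intercept vector in white noise. Donoho et al. (2013) found a similar role for the denoising risk in compressed sensing. The main difficulty is attainability, because the optimal score is a function on $\mathbb R^n$ for which no law of large numbers is available. We give a procedure that turns any measurable score into a slope estimator (Theorem 1).

We then evaluate the constant in the model of Li and Yang. Each group costs one observation for its level and two for its location (Theorem 3). When there is no group structure, allowing smaller variances can make the problem strictly harder (Theorem 4).

Section 2 gives the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

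## 2 Methodology

### 2.1 Model setup

Write $|\cdot|$ for the Euclidean norm. We observe $(X,y)$, where
$$
y=X\beta+e,\qquad e\sim P_\theta=\mathcal N(\nu,V),\qquad \theta=(\nu,V).
$$
The nuisance parameter belongs to a nonempty class $\Theta_n$ contained in
$$
\mathcal T_n=\{(\nu,V):\ |\nu|^2\le B^2n,\ \ \underline\sigma^2I\preceq V\preceq\overline\sigma^2I\}.
$$
The constants $B$ and $0<\underline\sigma\le\overline\sigma$ are fixed.

**Assumption 1.** The rows $x_i\in\mathbb R^p$ of $X$ are i.i.d. from a fixed law and independent of $e$. They have mean zero, covariance $\Sigma\succ0$ and $\mathbb E|x_i|^3<\infty$. The slope lies in a fixed closed ball $\mathcal B$ of positive radius.

With $\|b\|_\Sigma^2=b^\top\Sigma b$, define the minimax variance
$$
\mathcal V(\Theta_n)=\frac np\,\inf_{\hat\beta}\ \sup_{\beta\in\mathcal B,\ \theta\in\Theta_n}\mathbb E\|\hat\beta-\beta\|_\Sigma^2 .
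$$
It tends to $\sigma^2$ in the classical model with constant intercept and variance $\sigma^2$.

**Definition 1 (Latent groups).** The class $\Theta_n(m,\Lambda)$ consists of all $\theta$ with $V=\operatorname{diag}(\sigma_i^2)$ such that:

- $\nu_i\in[\underline\mu,\overline\mu]$ and $\sigma_i\in[\underline\sigma,\overline\sigma]$;
- $(\nu_i,\sigma_i)$ is constant on consecutive groups of at least $m$ observations;
- every nonzero jump of $\nu$ has size at least $\Lambda\overline\sigma/\sqrt m$.

The number and locations of the groups are unknown, and $\Lambda=0$ leaves the jumps unrestricted. Throughout, $\omega=(\overline\mu-\underline\mu)/(2\overline\sigma)$ is fixed and positive.

For a finitely supported prior $\pi$ on $\Theta_n$, let $f_\pi$ be the density of $\sum_\theta\pi_\theta P_\theta$. The least Fisher information is
$$
J(\Theta_n)=\inf_\pi I(f_\pi),\qquad I(f)=\int_{\mathbb R^n}\frac{|\nabla f|^2}{f}.
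$$
A *score* with growth constant $C_0$ is a measurable map $\psi:\mathbb R^n\to\mathbb R^n$ with $|\psi(v)|\le C_0(|v|+\sqrt n)$. Its *gain* is
$$
G_\theta(\psi)=\mathbb E_\theta\big[2\langle s_\theta(e),\psi(e)\rangle-|\psi(e)|^2\big],\qquad s_\theta(v)=V^{-1}(v-\nu).
$$
The next proposition combines the usual variational formula for Fisher information with the identity of Brown (1971).

**Proposition 1.** *We have $J(\Theta_n)=\max_\psi\inf_{\theta\in\Theta_n}G_\theta(\psi)$, with a maximizer whose growth constant depends only on $B$ and $\underline\sigma$. Moreover,*
$$
n/(B^2+\overline\sigma^2)\le J(\Theta_n)\le n/\underline\sigma^2 .
$$
*If $V=\sigma^2I$ throughout $\Theta_n$, then*
$$
J(\Theta_n)=\frac{n-R}{\sigma^2},\qquad R=\sigma^{-2}\inf_g\sup_{\theta\in\Theta_n}\mathbb E_\theta|g(e)-\nu|^2. \tag{1}
$$

### 2.2 Our approach: the calibrated score estimator

The inputs are a finite list $\Psi$ of scores, a noise level $\eta>0$, a radius $K\ge1$ and an integer $N$. Let $\hat\Sigma$ be the sample covariance of the regressors. We use its Moore–Penrose inverse if it is singular.

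**Step 1. A randomized pilot.** Let $\tilde\beta$ be the least squares slope, fitted with an intercept and projected onto $\mathcal B$. Draw $b$ uniformly from the ball of radius $K/\sqrt n$ about $\tilde\beta$. Put $r=y-Xb$.

**Step 2. Calibration.** Draw independent $w_1,\dots,w_N\sim\mathcal N(0,I_n)$. For each $\psi\in\Psi$ and $j\le N$, compute
$$
\psi_j=\psi(r+\eta w_j),\qquad d_j=\langle w_j,\psi_j\rangle/\eta .
$$
Select the pair $(\psi,j)$ that maximizes $2d_j-|\psi_j|^2$. Let $\phi$ be $\psi_j/d_j$, centred so that its coordinates sum to zero. Set $\phi=0$ if $d_j\le0$.

**Step 3. Update.** Put $\check\beta=b+\hat\Sigma^{-1}X^\top\phi$. Return $\hat\beta_{\rm CS}=\check\beta$ if $|\check\beta-\tilde\beta|\le K/\sqrt n$, and $\hat\beta_{\rm CS}=\tilde\beta$ otherwise.

**Remark 1.** The vector $w_j$ acts as an artificial regressor with known coefficient $\eta$, and $d_j$ measures how the score responds to it. This is a Monte Carlo divergence estimate in the style of Ramani et al. (2008). Dividing by it parallels the degrees-of-freedom adjustment of Bellec and Zhang (2022), and Step 1 is a version of Le Cam's discretization. Maximizing over replicates turns a gain that holds in expectation into one that holds with high probability.

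## 3 Theory

### 3.1 Theoretical properties of $\hat\beta_{\rm CS}$

Write $\theta^\eta=(\nu,V+\eta^2I)$.

**Theorem 1 (Risk for arbitrary scores).** *Under Assumption 1, fix $\eta,c,C_0,\alpha>0$. There exist $K$ and $N$ such that the following holds for all large $n$. Let $\Psi$ contain at most $C_0$ scores with growth constant $C_0$. Then*
$$
\mathbb E\|\hat\beta_{\rm CS}-\beta\|_\Sigma^2\le(1+\alpha)\frac p\Gamma,\qquad \Gamma=\max_{\psi\in\Psi}G_{\theta^\eta}(\psi),
$$
*for all $\beta\in\mathcal B$ and all $\theta\in\mathcal T_n$ with $\Gamma\ge cn$.*

The following condition makes the added noise harmless.

**Assumption 2.** There is a vector $\nu_*\in\mathbb R^n$ such that, for all $(\nu,V)\in\Theta_n$ and $\lambda\in[0,1]$,
$$
\big(\lambda\nu+(1-\lambda)\nu_*,\ \lambda^2V+(1-\lambda^2)\overline\sigma^2I\big)\in\Theta_n .
$$

It holds for $\Theta_n(m,0)$ with $\nu_*$ constant. It still holds if the minimum length is replaced by any other restriction on the partition into groups. When $\underline\sigma=\overline\sigma$, it says only that the set of intercept vectors is star-shaped.

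**Theorem 2 (Exact minimax variance).** *Under Assumption 1, $\mathcal V(\Theta_n)\ge n/J(\Theta_n)-o(1)$. If Assumption 2 also holds, then*
$$
\mathcal V(\Theta_n)=\frac{n}{J(\Theta_n)}+o(1).
$$

Let $\rho(a)<1$ denote the minimax squared error for estimating $\mu\in[-a,a]$ from one $\mathcal N(\mu,1)$ observation.

**Corollary 1 (Known windows).** *Under Assumption 1, let $\underline\sigma=\overline\sigma=\sigma$. Let $\nu$ range over the vectors in $[\underline\mu,\overline\mu]^n$ that are constant on known windows of size $n_0$. Then*
$$
\mathcal V(\Theta_n)\to\sigma^2\,\frac{n_0}{n_0-\rho(\omega\sqrt{n_0})}.
$$

Thus the EMMB factor $n_0/(n_0-1)$ is the limit of the optimal factor as the intercept range grows. For a bounded range, the optimal factor is finite even at $n_0=1$. Since $1-\rho(\omega)\sim\pi^2/\omega^2$ as $\omega\to\infty$ (Bickel, 1981), it is then about $\pi^2$ times smaller than the worst-case factor $1+\omega^2$ of least squares.

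### 3.2 The cost of unknown change points

Let $\mathcal V^-(m,\Lambda)$ and $\mathcal V^+(m,\Lambda)$ be the lower and upper limits of $\mathcal V(\Theta_n(m,\Lambda))$ as $n\to\infty$.

**Theorem 3 (A latent group costs three observations).** *Under Assumption 1, the following hold as $m\to\infty$.*

*(a) If $\Lambda_m=o(\sqrt m)$, in particular if $\Lambda_m=0$, then $\mathcal V^-(m,\Lambda_m)\ge\overline\sigma^2\{1+(3-o(1))/m\}$.*

*(b) If $\Lambda_m\to\infty$, however slowly, then $\mathcal V^+(m,\Lambda_m)\le\overline\sigma^2\{1+(3+o(1))/m\}$.*

*(c) For an absolute constant $C$ and all large $m$, $\mathcal V^+(m,0)\le\overline\sigma^2(1+C/m)$.*

Known groups of size $m$ permit the factor $m/(m-1)$. By (a), no estimator matches this when $m$ is large and the change points are unknown. By (b), the excess is asymptotically three times as large whenever $1\ll\Lambda_m\ll\sqrt m$. The jump condition contains no $\log n$ factor, so it does not allow all change points to be recovered. The proof of (b) also adapts to the actual number $k$ of groups, with effective sample size at least $n-3k-o(n/m)$.

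**Remark 2.** Let $Q$ be the matrix that centres within windows, and let $V=\sigma^2I$. The error of the EMMB slope is $(X^\top QX)^{-1}X^\top Qe$, so its asymptotic variance is $\Sigma^{-1}$ times
$$
\frac{n_0}{n_0-1}\sigma^2+\Big(\frac{n_0}{n_0-1}\Big)^2\frac{|Q\nu|^2}{n}.
$$
Jumps in the middle of windows make the second term of order $\min(n_0/m,1)$. The worst-case excess is therefore at least of order $m^{-1/2}$ for every $n_0$, compared with the optimal order $m^{-1}$.

### 3.3 Extension to settings without group structure

For least squares, the worst covariance is $\overline\sigma^2I$; see Wiens (2024) for general results of this kind. For the optimal estimator this can fail.

Casella and Strawderman (1981) showed that the prior with mass $1/2$ at each of $\pm a$ is least favourable for $\rho(a)$ exactly when $a\le\omega_0\approx1.057$.

**Theorem 4 (Smaller variances can be less favourable).** *Under Assumption 1, $\mathcal V(\Theta_n(1,0))$ converges to a limit $\mathcal V_1\ge\overline\sigma^2/(1-\rho(\omega))$.*

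*(a) If $\omega^2\le\sqrt2-1$, equality holds for every $\underline\sigma$.*

*(b) If $\omega>\omega_0$, the inequality is strict for every $\underline\sigma<\overline\sigma$.*

In case (b), a variance bound derived under the maximal noise level cannot be guaranteed by any estimator once smaller noise levels are allowed.

## 4 Conclusion

The cost of latent heterogeneity is governed by the least Fisher information of the error vector. With a common variance, the number of observations lost is the minimax risk of estimating the intercepts. For long groups this is one observation per known group and three per latent group.

Several questions remain. We have not proved that the constant 3 is attained when jumps of order $\overline\sigma/\sqrt m$ or smaller are allowed. In that case Theorem 3 places it between 3 and an absolute constant. The optimal score depends on the class, including its bounds, and Theorem 1 provides adaptation only over a fixed finite list of classes. Finally, the results are asymptotic, and we have not studied finite-sample tuning.

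## Appendix A. Proofs

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose a smooth model has constant Fisher information matrix $\mathcal I$, and the prior has a smooth compactly supported density with finite information matrix $\mathcal I_0$. Then the Bayes mean squared error matrix of any estimator is at least $(\mathcal I+\mathcal I_0)^{-1}$.

**Proof of Proposition 1.** For every $\psi$ that is square integrable under each $P_\theta$,
$$
\sum_\theta\pi_\theta G_\theta(\psi)=\int\big(-2\langle\nabla f_\pi,\psi\rangle-|\psi|^2f_\pi\big)\le I(f_\pi).
$$
Equality holds at $\psi=-\nabla f_\pi/f_\pi$. This function is pointwise a convex combination of the $s_\theta$, so it belongs to
$$
\mathcal K=\{\psi:\ |\psi(v)|\le(|v|+B\sqrt n)/\underline\sigma^2\}.
$$
The set $\mathcal K$ is convex and weakly compact in $L^2(\mathcal N(0,2\overline\sigma^2I))$. Each $P_\theta$ has a bounded density with respect to this measure, so $G_\theta$ is concave and weakly upper semicontinuous. The minimax theorem of Fan (1953) lets us exchange $\max_{\psi\in\mathcal K}$ and $\inf_\pi$. This proves the first claim.

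The score $\psi(v)=v/(B^2+\overline\sigma^2)$ gives the lower bound on $J$. The identity $G_\theta(\psi)=\operatorname{tr}V^{-1}-\mathbb E_\theta|\psi-s_\theta|^2$ gives the upper bound. Substituting $\psi(v)=(v-g(v))/\sigma^2$ in it gives (1). ∎

For Theorem 1, write $e=\xi+\underline\sigma z$, where $\xi\sim\mathcal N(\nu,V-\underline\sigma^2I)$ and $z\sim\mathcal N(0,I)$ are independent. Put $s=(r-\xi)/\underline\sigma^2$. Fix $\delta\in(0,1/4)$, let $\Gamma'=(1-2\delta)\Gamma$, and define the event
$$
\mathcal S=\{|\phi|^2\le1/\Gamma',\ \ |\langle s,\phi\rangle-1|\le n^{-1/4}\}.
$$
All estimates below are uniform over the $\beta,\theta,\Psi$ allowed in Theorem 1.

**Lemma 1.** *If Step 2 is run with $r=e$, then $P(\mathcal S^c)\le\alpha_N+o(1)$, where $\alpha_N\to0$ as $N\to\infty$.*

**Proof.** Let $\psi$ attain $\Gamma$, and let $v=e+\eta w$ with $w\sim\mathcal N(0,I)$. Define
$$
T(v)=2\langle s_{\theta^\eta}(v),\psi(v)\rangle-|\psi(v)|^2,\qquad A=\{v:T(v)\ge(1-\delta)\Gamma\}.
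$$
We have $\mathbb ET=\Gamma$, $T\le|s_{\theta^\eta}|^2$ and $\mathbb E|s_{\theta^\eta}|^4\le Cn^2$. By Cauchy–Schwarz, $\delta\Gamma\le CnP(v\in A)^{1/2}$. Hence $P(v\in A)\ge c_1>0$.

Let $q(x)=P(x+\eta w\in A)$. The probability that no $e+\eta w_j$ lies in $A$ is $\mathbb E(1-q(e))^N$. This vanishes if $q\equiv1$. Otherwise $\kappa=\Phi^{-1}\circ q$ is finite, and it is $1/\eta$-Lipschitz by the Neyman–Pearson lemma, as in Cohen et al. (2019). The Gaussian Poincaré inequality gives $\operatorname{Var}\kappa(e)\le\overline\sigma^2/\eta^2$.

Since $P(q(e)\ge c_1/2)\ge c_1/2$, Chebyshev's inequality bounds $\mathbb E\kappa(e)$ from below. A second application shows that $q(e)$ is bounded away from zero in probability, uniformly in $n$. Thus $\mathbb E(1-q(e))^N\le\alpha_N\to0$.

Both $w/\eta-s_{\theta^\eta}(v)$ and $w/\eta-s$ are centred, have covariance at most $CI$, and are jointly Gaussian and uncorrelated with $v$. So each is independent of $v$. For every score in $\Psi$ we have $\mathbb E|\psi(v)|^2\le Cn$. Consequently, for all pairs $(\psi,j)$,
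$$
d_j=\langle s_{\theta^\eta}(e+\eta w_j),\psi_j\rangle+O_P(\sqrt n)=\langle s,\psi_j\rangle+O_P(\sqrt n). \tag{2}
$$
By the first equality, the selected pair satisfies $2d_j-|\psi_j|^2\ge\Gamma'$ with probability at least $1-\alpha_N-o(1)$. On that event $d_j\ge\Gamma'/2$ and $d_j^2\ge\Gamma'|\psi_j|^2$, so $|\phi|^2\le1/\Gamma'$.

By the second equality in (2), $\langle s,\psi_j/d_j\rangle=1+O_P(n^{-1/2})$ on the same event. Centring changes this by at most $(n\Gamma')^{-1/2}|\sum_is_i|=O_P(n^{-1/2})$. ∎

**Proof of Theorem 1.** Put $\ell(a)=n\|a-\beta\|_\Sigma^2$ and $M=4\lambda_{\max}(\Sigma)K^2$.

*A deterministic starting point.* First let $b=\beta-t$, with $t$ fixed and $|t|\le2K/\sqrt n$. Let $F_n$ be the law of $x_i$ conditioned on $|x_i|\le n^{1/3}$. Denote its mean by $\mu_n$ and its covariance by $\Sigma_n\to\Sigma$. Since $nP(|x_i|>n^{1/3})\to0$, replacing the design law by $F_n$ changes $\mathbb E\min\{M,\ell(\check\beta)\}$ by $o(1)$. We make this replacement.

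Now $s=z/\underline\sigma+Xt/\underline\sigma^2$. Both $\phi$ and $\mathcal S$ are determined by $\mathcal G=(\xi,s,w_1,\dots,w_N)$. The Kullback–Leibler divergence of the law of $\mathcal G$ from its law at $t=0$ is at most $\mathbb E|Xt|^2/(2\underline\sigma^2)\le CK^2$. Data processing and Lemma 1 give
$$
P_t(\mathcal S^c)\le\frac{CK^2+\log2}{\log(1/P_0(\mathcal S^c))}\le\alpha_{N,K}+o(1),
$$
where $\alpha_{N,K}\to0$ as $N\to\infty$ with $K$ fixed.

Given $\mathcal G$, the $x_i$ are independent, with laws proportional to $e^{u_i(x)}F_n(dx)$, where
$$
u_i(x)=s_ix^\top t-(x^\top t)^2/(2\underline\sigma^2).
$$
The event $\max_i|s_i|\le\log n$ has probability tending to one. On it, $u_i\to0$ uniformly on the support of $F_n$, and
$$
e^{u_i(x)}=1+s_ix^\top t+O(|x|^2n^{-1}\log^2n).
$$
Using the third moments, we obtain uniformly in $i$
$$
\mathbb E[x_i\mid\mathcal G]=\mu_n+s_i\Sigma_nt+O(n^{-1}\log^2n),\qquad \operatorname{Cov}(x_i\mid\mathcal G)\preceq(1+o(1))\Sigma .
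$$
Let $\zeta=\sum_i\phi_i(x_i-\mathbb E[x_i\mid\mathcal G])$, and recall that $\sum_i\phi_i=0$. On the intersection of this event with $\mathcal S$,
$$
X^\top\phi=\Sigma t+\zeta+o(n^{-1/2}),\qquad \mathbb E[\zeta^\top\Sigma^{-1}\zeta\mid\mathcal G]\le(1+o(1))p/\Gamma' .
$$
As $\hat\Sigma\to\Sigma$ in probability, we have $\check\beta-\beta=\Sigma^{-1}\zeta+o_P(n^{-1/2})$ there. Hence
$$
\mathbb E\min\{M,\ell(\check\beta)\}\le np/\Gamma'+M\alpha_{N,K}+o(1). \tag{3}
$$

*The pilot.* Let $W=\sqrt n|\tilde\beta-\beta|$. Rosenthal's inequality, applied given $e$, yields $\mathbb E|\sum_ix_i(e_i-\bar e)|^3\le C\,\mathbb E|e|^3\le Cn^{3/2}$.

Put $\tilde x_i=(1,x_i^\top)^\top$. The least eigenvalue of $\hat\Sigma$ is at least that of $n^{-1}\sum_i\tilde x_i\tilde x_i^\top1\{|x_i|\le L\}$. For a large fixed $L$, Hoeffding's inequality bounds the latter away from zero outside an event of exponentially small probability. On that exceptional event $W\le C\sqrt n$, because $\mathcal B$ is bounded. Thus $\mathbb EW^3\le C$.

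*The random starting point.* Let $\mathcal E=\{W\le K^{3/4}\}$. By Step 3,
$$
\mathbb E[\ell(\hat\beta_{\rm CS});\mathcal E^c]\le C\,\mathbb E[(K+W)^2;\mathcal E^c]\le CK^{-1/4}.
$$
On $\mathcal E$, rejection of $\check\beta$ implies $\sqrt n|\check\beta-\beta|\ge K-K^{3/4}$. So for large $K$ we have $\ell(\hat\beta_{\rm CS})\le\min\{M,\ell(\check\beta)\}$ on $\mathcal E$.

Also on $\mathcal E$, the density of $b$ given the data is at most $(1+K^{-1/4})^p$ times the uniform density on the ball of radius $(K+K^{3/4})/\sqrt n$ about $\beta$. The latter does not depend on the data. Integrating (3) against it gives
$$
\mathbb E\ell(\hat\beta_{\rm CS})\le(1+K^{-1/4})^p\big(np/\Gamma'+M\alpha_{N,K}\big)+CK^{-1/4}+o(1).
$$
Since $n/\Gamma\ge\underline\sigma^2$, it suffices to choose $\delta$ small, then $K$ large, then $N$ large. ∎

**Proof of Theorem 2.** Let $e$ have density $f_\pi$, whose location information matrix we denote by $\mathcal I$. The information for $\beta$ is $\mathbb E[X^\top\mathcal IX]=I(f_\pi)\Sigma$. The van Trees inequality with a fixed prior on $\mathcal B$ gives $\mathcal V(\Theta_n)\ge n/(I(f_\pi)+C)$. Optimizing over $\pi$ proves the lower bound, because $J(\Theta_n)\asymp n$.

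For the upper bound, let $\psi^*$ be the maximizer in Proposition 1. Put
$$
\lambda^2=\overline\sigma^2/(\overline\sigma^2+\eta^2),\qquad \psi(v)=\lambda\psi^*(\lambda v+(1-\lambda)\nu_*).
$$
If $v\sim P_{\theta^\eta}$, then $\lambda v+(1-\lambda)\nu_*\sim P_{\theta'}$, where $\theta'\in\Theta_n$ is the parameter in Assumption 2. A change of variables gives
$$
G_{\theta^\eta}(\psi)=\lambda^2G_{\theta'}(\psi^*)\ge\lambda^2J(\Theta_n).
$$
Apply Theorem 1, and let $\alpha,\eta\to0$. ∎

**Proof of Corollary 1.** In the denoising problem, the window sums divided by $\sigma\sqrt{n_0}$ are sufficient. They are independent unit normals with means in an interval of half-length $\omega\sqrt{n_0}$. Product estimators and product priors give $R=(n/n_0)\rho(\omega\sqrt{n_0})$. Now use (1) and Theorem 2. ∎

Theorem 3 requires three lemmas. The first is related to the low-noise smoothing error of a telegraph signal (Yao, 1985), and we claim no novelty for its constant.

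**Lemma 2.** *Let the vector $\vartheta$ equal $c_-$ up to an unknown index $\tau$ and $c_+$ afterwards, with $c_\pm$ known. There is a randomized estimator that, applied to data $\mathcal N(\vartheta+\Delta,I)$, satisfies*
$$
\mathbb E|\hat\vartheta-\vartheta|^2\le2+C\big(e^{|\Delta|^2}-1\big)^{1/2}
$$
*for all $\tau$ and $\Delta$, with $C$ absolute.*

**Proof.** We may assume $a=c_+-c_-\ne0$. First let $\Delta=0$. Interpolate the partial sums of the data by Brownian bridges, and extend them beyond both ends by simulation. This gives a white noise observation of $c_-+a1\{t>\tau\}$ on $\mathbb R$.

Let $f$ and $F$ be the posterior density and distribution function of $\tau$ under the flat prior. Estimate the signal by $c_-+aF(t)$, and average over unit intervals. By translation and Brownian scaling, the loss is at most a variable distributed as
$$
L=\int(F(t)-1\{t>0\})^2\,dt
$$
under $\tau=0$ and $a=1$. In that case $f=Z/\int Z$, where $Z(t)=\exp(\mathbb W(t)-|t|/2)$ and $\mathbb W$ is a two-sided Brownian motion.

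The likelihood ratio of location $0$ to location $t$ is $f(0)/f(t)$. Changing measure and translating gives, for $t>0$,
$$
\mathbb E(1-F(t))^2=\mathbb E\big[(1-F(0))^2f(-t)/f(0)\big].
$$
Integrate over $t>0$ and add the symmetric term for $t<0$. With $A_\pm=\int_0^\infty Z(\pm t)\,dt$, we get
$$
\mathbb EL=\mathbb E\frac{F(0)(1-F(0))}{f(0)}=\mathbb E\frac{A_-A_+}{A_-+A_+}.
$$
By the identity of Dufresne (1990), $E_\pm=2/A_\pm$ are standard exponential variables. They are independent, so $\mathbb EL=\mathbb E[2/(E_-+E_+)]=2$.

For $t>0$ we have $1-F(t)\le Z(t)A'/A_-$, where $A'=\int_t^\infty Z/Z(t)$ is distributed as $A_+$ and the three factors are independent. Therefore
$$
\mathbb E(1-F(t))^4\le\mathbb E(1-F(t))^{1/2}\le Ce^{-t/8},
$$
and Minkowski's inequality gives $\mathbb EL^2<\infty$. The bound for general $\Delta$ follows by Cauchy–Schwarz, since the shift has $\chi^2$ divergence $e^{|\Delta|^2}-1$. ∎

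In the next two lemmas $v=\nu+\varepsilon$, with independent $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$ and $\sigma_i\le1$. The vector $\nu\in[\underline\mu,\overline\mu]^n$ has $k$ maximal constant runs, each of length at least $m$. A *change point* is the last index of a run other than the final one.

For $0<\delta\le1/20$ and $m\ge1/\delta$, put $h=\lfloor\delta m\rfloor$. Divide the indices into *cells* of length $h$, with the last cell absorbing the remainder. There are at most $2n/(\delta m)$ cells, and the two end cells contain no change point. A bar with subscript $l$ denotes an average over cell $l$.

**Lemma 3.** *There is an estimator $g^0$ of $\nu$ whose value on cell $l$ depends only on cells $l-1,l,l+1$, and whose Euclidean error $d_l$ on that cell satisfies $\mathbb Ed_l^4\le C$, with $C$ absolute.*

**Proof.** On the end cells use the average. On any other cell use least squares over two families: the constant vectors, and the steps $\vartheta_\tau$ from $\bar v_{l-1}$ to $\bar v_{l+1}$. Restrict all vectors to cell $l$ and condition on the neighbouring cells.

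Let $\vartheta_*$ be the step closest to $\nu$. Let $\chi$ be the norm of the projection of $\varepsilon$ onto the span of $\mathbf 1,\nu,\vartheta_*$. Put
$$
S=\max_\tau\big\{\langle\varepsilon,\vartheta_\tau-\vartheta_*\rangle-|\vartheta_\tau-\vartheta_*|^2/16\big\}.
$$
The maximal inequality for exponential supermartingales, applied on each side of $\vartheta_*$, gives $P(S>x)\le2e^{-x/8}$. Since $|\vartheta_\tau-\vartheta_*|\le2|\vartheta_\tau-\nu|$, every candidate $\vartheta$ satisfies
$$
\langle\varepsilon,\vartheta-\nu\rangle\le\chi|\vartheta-\nu|+|\vartheta-\nu|^2/4+S.
$$
Let $d_*$ be the distance from $\nu$ to the closest candidate. Comparing the least squares fit with that candidate gives
$$
d_l^2\le d_*^2+2\chi(d_l+d_*)+d_l^2/2+2S .
$$
Hence $d_l^2\le C(d_*^2+\chi^2+S)$. If the cell has no change point, then $d_*=0$. Otherwise its neighbours have none, and $d_*^2\le h(\bar\varepsilon_{l-1}^2+\bar\varepsilon_{l+1}^2)$. ∎

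**Lemma 4.** *For each $\alpha>0$ there are $\delta,D,M,\Lambda_0$ such that, for $m\ge1/\delta$, some estimator $g$ with values in $[\underline\mu,\overline\mu]^n$ has the following properties.*

*(i) Its value on a cell depends only on cells at most $D$ cells away.*

*(ii) Its squared error $L_l$ on cell $l$ satisfies $\mathbb EL_l^2\le CM^4$.*

*(iii) If all $\sigma_i=1$ and all jumps have size at least $\Lambda_0/\sqrt m$, then $\mathbb E|g(v)-\nu|^2\le3k+\alpha n/m$.*

**Proof.** Draw $z'\sim\mathcal N(0,I)$, and put $v'=v+z'/\delta$ and $v''=v-\delta z'$. Flag an interior cell $l$ if $|\bar v'_{l+1}-\bar v'_{l-1}|>\Lambda_0/(2\sqrt m)$. Call a maximal run of flagged cells a *zone*. Cut the runs of unflagged cells after each cell whose index is a multiple of $\lceil\delta^{-2}\rceil$, and call the resulting intervals *pieces*.

Define a preliminary estimate $g^1$ from $v''$ as follows.

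- On a piece, use the average over that piece.
- On a zone of at most three cells, use Lemma 2, rescaled to variance $1+\delta^2$. Take $c_\pm$ to be the averages of the $\lfloor m/2\rfloor$ observations on either side of the zone.
- On a longer zone, or if those observations do not exist, use zero.

On each cell, project $g^1$ onto the ball of radius $M\ge1$ about $g^0$. Finally, clip to $[\underline\mu,\overline\mu]$ and average over the auxiliary randomness. These last two operations do not increase $\mathbb EL_l$ or $\mathbb EL_l^2$, so we may ignore them. Property (i) holds with $D=3\lceil\delta^{-2}\rceil$, and (ii) follows from $L_l\le(M+d_l)^2$.

Under the conditions of (iii), $v'$ and $v''$ are independent. Call cell $l$ *good* if $|\bar v'_{l'}-\bar\nu_{l'}|<\Lambda_0/(4\sqrt m)$ whenever $|l'-l|\le D$. A cell fails to be good with probability at most
$$
p_0=2(2D+1)\exp(-\delta^3\Lambda_0^2/128).
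$$
The projection does not increase the error when $d_l\le M$. Writing $L_l^1$ for the squared error of $g^1$, Lemma 3 gives
$$
\mathbb EL_l\le\mathbb E[L_l^1;\ l\text{ good}]+CM^{-2}+CM^2p_0^{1/2}. \tag{4}
$$

Condition on $v'$. Within $D-1$ cells of a good cell, every cell containing a change point is flagged. The only other cells that can be flagged there are their neighbours.

It follows that $\nu$ is constant on any piece containing a good cell, so the risk on that piece is $1+\delta^2$. Such a piece ends at $n$, at a cut, or just before a zone containing a change point. There are thus at most $k+2\delta n/m$ of these pieces.

A zone containing a good cell has at most three cells and exactly one change point. Its two averaging intervals lie in the adjacent runs. On the zone, let $\Delta$ be the difference between $\nu$ and the step with the true location and the estimated levels. Then $\Delta$ is independent of the data in the zone, and $|\Delta|^2/(1+\delta^2)$ is at most $7\delta$ times a $\chi_2^2$ variable. Lemma 2 and the triangle inequality bound the risk on the zone by $2+C\sqrt\delta$. There are at most $k-1$ of these zones.

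Summing (4) and using $k\le n/m$, we obtain
$$
\mathbb E|g(v)-\nu|^2\le3k+C\frac nm\Big\{\sqrt\delta+\delta^{-1}\big(M^{-2}+M^2p_0^{1/2}\big)\Big\}.
$$
Choose $\delta$ small, then $M$ large, then $\Lambda_0$ large. ∎

**Proof of Theorem 3.** Rescale so that $\overline\sigma=1$.

*Part (b).* Fix $\alpha$, take $g$ from Lemma 4, and let $\psi(v)=v-g(v)$. Below, $C'$ depends only on $\alpha$ and $\underline\sigma$, and $o(1)$ refers to $m\to\infty$, uniformly in $n$ and $\theta$. For $\theta\in\Theta_n(m,\Lambda_0)$, put $u_i=1-\sigma_i^2$ and $U=\sum_iu_i$. Expanding the gain gives
$$
G_\theta(\psi)=n+U-\mathbb E|g-\nu|^2-2\,\mathbb E\sum_iu_i\sigma_i^{-2}\varepsilon_i(g_i-\nu_i). \tag{5}
$$
Since $u_i$ is constant on groups of length at least $m$, we have $\sum_l\max_{i\in\text{cell }l}u_i\le3U/h$. Cauchy–Schwarz on each cell, with Lemma 4(ii), bounds the absolute value of the last term in (5) by $C'U/\sqrt m$.

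Call a cell *exceptional* if some $u_i$ within $D$ cells of it exceeds $m^{-2/3}$. The groups with $u_i>m^{-2/3}$ have total length at most $Um^{2/3}$, and each has length at least $m$. Hence there are at most $C'Um^{-1/3}$ exceptional cells. Each has risk at most $C'$.

For any other cell, compare the law of the data within $D$ cells with its law under $\sigma_i\equiv1$. The Kullback–Leibler divergence is at most $C'm\cdot m^{-4/3}\to0$. By Lemma 4(i) and (ii), the two risks on the cell differ by $o(1)$. Lemma 4(iii) and (5) now give, for large $m$,
$$
G_\theta(\psi)\ge n+(1-o(1))U-3k-(\alpha+o(1))\frac nm\ge n-3k-2\alpha\frac nm .
$$

Let $\theta\in\Theta_n(m,\Lambda_m)$ and $\eta\le1$. After dividing the data by $\sqrt{1+\eta^2}$, this bound applies to $\theta^\eta$ as soon as $\Lambda_m\ge\sqrt2\Lambda_0$. Its constants do not depend on $\eta$. So some score has gain at least $n\{1-(3+2\alpha)/m\}/(1+\eta^2)$ at every such $\theta^\eta$. Apply Theorem 1 with $m$ fixed, and let its tolerance and $\eta$ tend to zero. This yields
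$$
\mathcal V^+(m,\Lambda_m)\le\{1-(3+2\alpha)/m\}^{-1}.
$$
Since $\alpha$ is arbitrary, (b) follows.

*Part (c).* Use instead the clipped estimator $g^0$ with $\delta=1/20$. Lemma 3 and (5) give $G_\theta(\psi)\ge n-Cn/m$ for large $m$, with no condition on the jumps. Conclude as in (b).

*Part (a).* Restrict to $V=I$. By (1) and the lower bound in Theorem 2, it suffices to show that $\liminf_nR/n\ge(3-o(1))/m$.

Fix a small $\delta>0$, and put $h=\lfloor\delta m\rfloor$, $k=\lfloor n/(m+h)\rfloor$ and $a_0=\max(\Lambda_m/\sqrt m,\,m^{-1/4})$. Note that $a_0\to0$. Take the following variables independent:

- change points $\tau_j$, $j<k$, uniform on $\{j(m+h)-h,\dots,j(m+h)\}$;
- an amplitude $A$, with $\log A$ uniform on $[\log a_0,\log\omega]$;
- multipliers $W_j$, $j\le k$, with a fixed smooth density supported in $[1/2,1]$ and of finite Fisher information.

Give group $j$ the level $(\underline\mu+\overline\mu)/2+(-1)^jAW_j$. This prior is supported on $\Theta_n(m,\Lambda_m)$. We bound its Bayes risk on two disjoint sets of coordinates for each $j<k$.

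The first $m$ coordinates after $(j-1)(m+h)$ always belong to group $j$, which has at most $m+2h$ observations. Reveal $A$ and all change points. By the van Trees inequality, the risk on these coordinates is at least
$$
\frac{m}{m+2h+C/a_0^2}\ge1-2\delta-o(1).
$$

For the next $h$ coordinates, reveal $A$ and all multipliers instead. The problem becomes that of observing $\sqrt\gamma\,1\{i>\tau_j\}$ in unit noise, where $\gamma=A^2(W_j+W_{j+1})^2$. Let $\iota(\gamma)$ be the mutual information between $\tau_j$ and these observations.

Guo et al. (2005) proved that, for a square-integrable vector $\xi$ observed as $\sqrt\gamma\,\xi+\mathcal N(0,I)$, the derivative of the mutual information in $\gamma$ is half the Bayes risk for $\xi$. The Bayes risk for our signal is therefore $2\gamma\iota'(\gamma)$. Given the multipliers, $\log\gamma$ is uniform on $[\log\gamma_0,\log\gamma_1]$, with $\gamma_0\asymp a_0^2$ and $\gamma_1\asymp1$. The average risk is
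$$
2\,\frac{\iota(\gamma_1)-\iota(\gamma_0)}{\log(\gamma_1/\gamma_0)}. \tag{6}
$$

Let $Z_\tau$ be the likelihood ratio of location $\tau$ to the true location. The conditional entropy of $\tau_j$ is
$$
\mathbb E\log\sum_\tau Z_\tau\le2\log\mathbb E\sum_\tau Z_\tau^{1/2}\le2\log\sum_{d\in\mathbb Z}e^{-\gamma|d|/8}.
$$
Hence $\iota(\gamma_1)\ge\log(h+1)-C$.

Next, partition the possible locations into at most $(h+1)\gamma_0+1$ intervals of diameter at most $1/\gamma_0$. At $\gamma=\gamma_0$, all Kullback–Leibler divergences within an interval are at most $1/2$. Hence $\iota(\gamma_0)\le\log\{(h+1)\gamma_0+1\}+1/2$.

Since $h\gamma_0\to\infty$ and $\gamma_0\to0$, the quantity (6) is at least $2-o(1)$. Altogether,
$$
\liminf_n\frac Rn\ge\frac{3-2\delta-o(1)}{(1+\delta)m}.
$$
Letting $\delta\to0$ proves (a). ∎

**Proof of Theorem 4.** Normalize so that $\overline\sigma=1$ and the intercept interval is $[-\omega,\omega]$. Let $J_1=J(\Theta_1(1,0))$. Product priors and coordinatewise scores show that $J(\Theta_n(1,0))=nJ_1$. Thus $\mathcal V_1=1/J_1$ by Theorem 2, and $J_1\le1-\rho(\omega)$ by (1).

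For a smooth scalar score with bounded derivative, put $q=2\psi'-\psi^2$. By Stein's identity, its gain at mean $c$ and variance $t$ is
$$
H(c,t)=\mathbb E\,q(c+\sqrt t\,Z),\qquad Z\sim\mathcal N(0,1).
$$

*Part (a).* Let $\pi$ put mass $1/2$ on each of $(\pm\omega,1)$. Then $-f_\pi'/f_\pi$ is $\psi(v)=v-\omega\tanh(\omega v)$. With $u=\omega v$,
$$
q(v)=2-2\omega^2-v^2+\omega^2\tanh^2u+2u\tanh u .
$$
The second derivatives of $\tanh^2u$ and $u\tanh u$ are both at most 2. Hence $q''\le-2+2\omega^4+4\omega^2\le0$, and $q$ is even and concave. So $H$ is even and concave in $c$ and nonincreasing in $t$. Its minimum over the class is $H(\pm\omega,1)=I(f_\pi)\ge1-\rho(\omega)$. Proposition 1 gives $J_1\ge1-\rho(\omega)$.

*Part (b).* Suppose that $J_1=1-\rho(\omega)$, and let $\psi$ be the maximizer in Proposition 1. Then $g(v)=v-\psi(v)$ is minimax for the bounded normal mean. It therefore equals almost everywhere the posterior mean under a symmetric least favourable prior $\pi^*$. We may thus take $g$ smooth, with $|g|\le\omega$ and $0\le g'\le\omega^2$. Its risk equals $\rho(\omega)$ on the support of $\pi^*$.

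Since $\omega>\omega_0$, that support contains a point $c_0\in(-\omega,\omega)$. Consequently $H\ge J_1$ on $[-\omega,\omega]\times[\underline\sigma^2,1]$, with equality at $(c_0,1)$.

The function $H$ solves the heat equation $H_t=H_{cc}/2$. By the strong minimum principle it is constant on this rectangle. By analyticity, $H(\cdot,1)$ is then constant on $\mathbb R$. But $H(c,1)=1-\mathbb E(g(c+Z)-c)^2\to-\infty$ as $c\to\infty$, a contradiction. ∎
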